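# A short proof of the generalization bounds for domain adaptation with good similarity functions

Claude

*Autonomous unpublished manuscript*

**Abstract** Morvant, Habrard and Ayache bounded the target error of sparse similarity-based classifiers in unsupervised and semi-supervised domain adaptation. Their proofs rest on the theory of algorithmic robustness. We derive both bounds, with all their constants, from one short lemma: enlarge the set of mistakes of the classifier to a union of cells of a fixed partition, and apply Hoeffding's inequality to such unions. No other result is assumed, and one term of the semi-supervised bound turns out to be unnecessary. The original statements use one notation for two different losses. We separate the two, and show on toy problems why this is needed.

**Keywords** Machine learning · Domain adaptation · Good similarity functions · Generalization bounds

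## 1 Introduction

A classifier is often deployed on data whose distribution differs from that of its training sample. *Domain adaptation* (DA) asks what can then be guaranteed. Ben-David et al. [2] showed that the gap between source and target errors is controlled by a divergence between the marginals and by the best error achievable on both domains at once.

Morvant et al. [7] built on this result, and on the similarity framework of Balcan et al. [1], to design two linear programs, DASF and SSDASF. Their main guarantees are an unsupervised bound [7, Theorem 7] and its semi-supervised counterpart [7, Theorem 8]. The proofs bound the norm of the solution, deduce that the program is robust, and invoke the theorem of Xu and Mannor [10]. That theorem decomposes the risk into conditional expectations over cells and uses the Bretagnolle–Huber–Carol multinomial inequality. The semi-supervised proof also needs a weighted concentration inequality from [2] for the reference classifier.

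Later work has refined robustness bounds through data-dependent or local quantities [5,8], or has derived different DA bounds from robustness [6] and from similarity goodness [3]. We know of no earlier simplification of the proofs in [7].

Our proof rests on two observations. First, the mistakes of a classifier lie in a union of cells on which its hinge loss is almost 1, so only the probability of that one set has to be estimated. This removes the robustness theorem, the conditional expectations and the multinomial inequality. Second, the loss of the reference classifier can be subtracted before concentration is applied. This removes the weighted inequality and the term it contributes.

The ingredients are classical. Enclosing a set in a member of a finite family is one-sided bracketing [9]. A union bound over unions of cells underlies the multinomial inequality itself [9, Proposition A.6.6], and is explicit in the treatment of Markov chains in [10]. Subtracting a reference loss is standard in excess risk analysis. The transfer inequality comes from [2] and the norm bound from [7], and we reprove both. What we add is the direct route through these steps.

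Two points about the statements should be made at the outset. In [7], the symbol err is defined with the 0–1 loss, while the robustness argument concerns the hinge loss, assumed to be at most 1. We measure true errors with the 0–1 loss, and the empirical error of the learned model with the hinge loss capped at 1. Also, Theorem 8 of [7] and its proof describe the learned model as a minimizer of the empirical error, and we take this as a hypothesis. The theorems are false with the 0–1 loss throughout, and Theorem 8 is false without that hypothesis. Our main inequality (6) nevertheless applies to every solution of the program.

Sections 2 and 3 set up the problem. Sections 4 and 5 prove the two bounds. Section 6, which the proofs do not use, examines the other readings of the statements, and Sect. 7 concludes.

## 2 Domain adaptation

Let $(X,\rho)$ be a compact metric space and $Y=\{-1,+1\}$. The source and target domains are distributions $P_S,P_T$ on $X\times Y$, with marginals $D_S,D_T$ on $X$. For $Q\in\{S,T\}$, we observe $n_Q$ labeled examples drawn i.i.d. from $P_Q$. We write $\mathbb E_Q$ for the expectation under $P_Q$ and $\hat{\mathbb E}_Q$ for the sample mean. The true and empirical errors of a classifier $h$ are

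$$\mathrm{err}_Q(h)=\mathbb E_Q\,\mathbb 1[h(\mathbf x)\ne y],\qquad \widehat{\mathrm{err}}_Q(h)=\hat{\mathbb E}_Q\,\mathbb 1[h(\mathbf x)\ne y].$$

For a class $\mathcal H$, put $A=\frac12 d_{\mathcal H\Delta\mathcal H}(D_S,D_T)+\nu$, where

$$d_{\mathcal H\Delta\mathcal H}(D_S,D_T)=2\sup_{h,h'\in\mathcal H}\big|D_S(h\ne h')-D_T(h\ne h')\big|,\qquad \nu=\inf_{h'\in\mathcal H}\big(\mathrm{err}_S(h')+\mathrm{err}_T(h')\big).$$

**Lemma 1** [2] *Every $h\in\mathcal H$ satisfies $|\mathrm{err}_T(h)-\mathrm{err}_S(h)|\le A$.*

*Proof* Let $h'\in\mathcal H$. The events $h(\mathbf x)\ne y$ and $h(\mathbf x)\ne h'(\mathbf x)$ coincide wherever $h'$ is correct, so $|\mathrm{err}_Q(h)-D_Q(h\ne h')|\le \mathrm{err}_Q(h')$ on each domain. The two disagreement probabilities differ by at most $\frac12d_{\mathcal H\Delta\mathcal H}(D_S,D_T)$. Apply the triangle inequality and take the infimum over $h'$. □

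The only result we use without proof is Hoeffding's inequality [4]: for a fixed measurable $f:X\times Y\to[-1,1]$ and $\Delta>0$,

$$\Pr\big[\mathbb E_Qf-\hat{\mathbb E}_Qf>\Delta\big]\le e^{-n_Q\Delta^2/2}.\tag{1}$$

## 3 Learning with similarity functions

Fix a similarity $K:X\times X\to[-1,1]$, continuous in its first argument, and a set of landmarks $R=\{\mathbf x'_1,\dots,\mathbf x'_{d_u}\}$. Each $\boldsymbol\alpha\in\mathbb R^{d_u}$ defines a *score* and a classifier,

$$g(\mathbf x)=\sum_j\alpha_jK(\mathbf x,\mathbf x'_j),\qquad h=\operatorname{sign}g.$$

Throughout, $\boldsymbol\alpha$, $g$ and $h$ are linked in this way, and $\mathcal H$ is the class of all such $h$. We take $\operatorname{sign}0=0$, so that $h$ errs exactly when $yg(\mathbf x)\le0$. The capped hinge loss and its empirical mean are

$$L(g,(\mathbf x,y))=\min\{1,[1-yg(\mathbf x)]_+\},\qquad \hat L_Q(g)=\hat{\mathbb E}_QL(g,\cdot).$$

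An upper bound in terms of $\hat L_Q$ remains true for the uncapped hinge loss. The two losses agree under the boundedness assumption of [7].

Let $\lambda,\beta>0$ and $\kappa\in[0,1]$, and let $\mathcal C_{ST}$ be a finite nonempty set of source–target pairs. The program SSDASF minimizes

$$\begin{aligned}F_\kappa(\boldsymbol\alpha)={}&\kappa\,\hat{\mathbb E}_T[1-yg(\mathbf x)]_++(1-\kappa)\,\hat{\mathbb E}_S[1-yg(\mathbf x)]_++\lambda\|\boldsymbol\alpha\|_1\\&+(1-\kappa)\beta\sum_{(\mathbf x_s,\mathbf x_t)\in\mathcal C_{ST}}\sum_j|\alpha_j|\,\big|K(\mathbf x_s,\mathbf x'_j)-K(\mathbf x_t,\mathbf x'_j)\big|,\end{aligned}$$

and DASF is the case $\kappa=0$. Set

$$B_R=\min_j\max_{(\mathbf x_s,\mathbf x_t)\in\mathcal C_{ST}}\big|K(\mathbf x_s,\mathbf x'_j)-K(\mathbf x_t,\mathbf x'_j)\big|,\qquad \Lambda_\kappa=(1-\kappa)\beta B_R+\lambda.$$

Each $|\alpha_j|$ is penalized with weight at least $\Lambda_\kappa$. Hence, as observed in [7], every solution satisfies

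$$\Lambda_\kappa\|\boldsymbol\alpha\|_1\le F_\kappa(\boldsymbol\alpha)\le F_\kappa(\mathbf 0)=1.\tag{2}$$

Finally, for each domain fix $\eta_Q>0$ and a partition of $X$ into $M_Q$ Borel sets of diameter at most $\eta_Q$. Define

$$N_Q=\sup\Big\{\max_j|K(\mathbf x_a,\mathbf x'_j)-K(\mathbf x_b,\mathbf x'_j)|\ :\ \mathbf x_a,\mathbf x_b\in\operatorname{supp}D_Q,\ \rho(\mathbf x_a,\mathbf x_b)\le\eta_Q\Big\}.$$

The numbers $M_S,M_T,N_S,N_T$ are written $M_\eta,M_{\eta'},N^S_\eta,N^T_{\eta'}$ in [7]. That paper also assumes that $K$ is good in the sense of [1] and that $B_R>0$. We need neither assumption.

## 4 Unsupervised domain adaptation

### 4.1 The cells that contain a mistake

The next lemma is the only probabilistic step. The function $u$ will be zero in the unsupervised case, and the loss of a reference classifier in the semi-supervised case.

**Lemma 2** *Fix $Q\in\{S,T\}$, $\delta\in(0,1)$ and a measurable $u:X\times Y\to[0,1]$. With probability at least $1-\delta$, for all $\boldsymbol\alpha\in\mathbb R^{d_u}$,*

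$$\mathrm{err}_Q(h)-\mathbb E_Qu\ \le\ \hat L_Q(g)-\hat{\mathbb E}_Qu+N_Q\|\boldsymbol\alpha\|_1+\Delta,\qquad \Delta=\sqrt{\frac{4M_Q\ln2+2\ln\frac1\delta}{n_Q}}.$$

*Proof* We work in $\operatorname{supp}D_Q\times Y$, which has probability one. The partition and the label divide it into at most $2M_Q$ cells, which have at most $4^{M_Q}$ unions. Since $e^{-n_Q\Delta^2/2}=\delta\,4^{-M_Q}$, inequality (1) shows that, with probability at least $1-\delta$,

$$\mathbb E_Q(\mathbb 1_W-u)\le\hat{\mathbb E}_Q(\mathbb 1_W-u)+\Delta\quad\text{for every union of cells }W.\tag{3}$$

Given $\boldsymbol\alpha$, put $\varepsilon=N_Q\|\boldsymbol\alpha\|_1$, and let $W$ be the union of the cells in which $h$ makes a mistake. Any $(\mathbf x,y)\in W$ shares its cell with some $(\mathbf x_0,y)$ such that $yg(\mathbf x_0)\le0$. Thus $yg(\mathbf x)\le|g(\mathbf x)-g(\mathbf x_0)|\le\varepsilon$, and the loss $L$ is at least $1-\varepsilon$ on $W$. Therefore

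$$\mathbb 1[h(\mathbf x)\ne y]\ \le\ \mathbb 1_W(\mathbf x,y)\ \le\ L(g,(\mathbf x,y))+\varepsilon.\tag{4}$$

Use the first inequality on the left of (3) and the second on the right. □

### 4.2 Generalization bound

**Theorem 1** [7, Theorem 7] *Let $n_S=d_l$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every $\boldsymbol\alpha$ with $\|\boldsymbol\alpha\|_1\le1/\Lambda_0$, and in particular every solution of DASF, satisfies*

$$\mathrm{err}_T(h)\le\hat L_S(g)+\frac{N_S}{\beta B_R+\lambda}+\sqrt{\frac{4M_S\ln2+2\ln\frac1\delta}{d_l}}+\frac12d_{\mathcal H\Delta\mathcal H}(D_S,D_T)+\nu.\tag{5}$$

*Proof* Lemma 1 gives $\mathrm{err}_T(h)\le\mathrm{err}_S(h)+A$. Bound $\mathrm{err}_S(h)$ by Lemma 2 with $u=0$. Solutions of DASF meet the norm condition by (2). □

When $u=0$, the event (3) involves only the partition. Theorem 1 therefore still holds when the similarity, landmarks, pairs and regularization parameters are chosen from the data, as they are in the iterative algorithm of [7].

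## 5 Adding target labels: the semi-supervised bound

Now let $n_T=\theta d_l$, $n_S=(1-\theta)d_l$ and $M=\max(M_S,M_T)$. Write $\mathrm{err}_\kappa=\kappa\,\mathrm{err}_T+(1-\kappa)\,\mathrm{err}_S$, and define $\widehat{\mathrm{err}}_\kappa$ and $\hat L_\kappa$ likewise. A domain without examples must have weight zero, and its terms are then omitted. Set

$$\Gamma(\delta)=\frac{\kappa(N_T-N_S)+N_S}{(1-\kappa)\beta B_R+\lambda}+\sqrt{\frac{4M\ln2+2\ln\frac1\delta}{d_l}}\left(\frac\kappa{\sqrt\theta}+\frac{1-\kappa}{\sqrt{1-\theta}}\right)+2(1-\kappa)A.$$

**Theorem 2** *Let $\delta\in(0,1)$.*

(i) *Fix $h^\circ\in\mathcal H$. With probability at least $1-\delta$, every solution of SSDASF satisfies*

$$\mathrm{err}_T(h)-\mathrm{err}_T(h^\circ)\le\hat L_\kappa(g)-\widehat{\mathrm{err}}_\kappa(h^\circ)+\Gamma(\delta/2).\tag{6}$$

(ii) [7, Theorem 8] *With probability at least $1-\delta$, every solution of SSDASF that minimizes the empirical error $\hat L_\kappa$ satisfies, for all $h^*\in\mathcal H$,*

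$$\mathrm{err}_T(h)\le\mathrm{err}_T(h^*)+\sqrt{\frac{\kappa^2}\theta+\frac{(1-\kappa)^2}{1-\theta}}\sqrt{\frac{\ln\frac4\delta}{2d_l}}+\Gamma(\delta/4).\tag{7}$$

*Proof* (i) Apply Lemma 2 on each domain, with $\delta/2$ in place of $\delta$ and $u=\mathbb 1[h^\circ(\mathbf x)\ne y]$. Add the two inequalities with weights $\kappa$ and $1-\kappa$. By (2),

$$\mathrm{err}_\kappa(h)-\mathrm{err}_\kappa(h^\circ)\le\hat L_\kappa(g)-\widehat{\mathrm{err}}_\kappa(h^\circ)+\Gamma(\delta/2)-2(1-\kappa)A.$$

By Lemma 1, replacing $\mathrm{err}_\kappa$ with $\mathrm{err}_T$ changes each term on the left by at most $(1-\kappa)A$.

(ii) Let $\zeta>0$ be the product of square roots in (7). Before sampling, choose $h^\circ=\operatorname{sign}g^\circ$ with $\mathrm{err}_T(h^\circ)\le\inf_{\mathcal H}\mathrm{err}_T+\zeta$. If $g$ minimizes $\hat L_\kappa$, then

$$\hat L_\kappa(g)\le\lim_{c\to+\infty}\hat L_\kappa(cg^\circ)=\widehat{\mathrm{err}}_\kappa(h^\circ).$$

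So (6) gives $\mathrm{err}_T(h)\le\inf_{\mathcal H}\mathrm{err}_T+\zeta+\Gamma(\delta/2)$, and $\Gamma(\delta/2)\le\Gamma(\delta/4)$. □

Expanding $\Gamma(\delta/4)$ in (7) gives inequality (9) of [7] term by term. Since (7) holds for all $h^*$ simultaneously, it covers the constrained minimizer used there,

$$h^*\in\operatorname*{argmin}_{h'\in\mathcal H}\{\mathrm{err}_T(h'):\text{the empirical error of }h'\text{ is at least that of }h\}.\tag{8}$$

The proof gives slightly more: $\zeta$ may be any positive number, and $\ln\frac4\delta$ may be replaced by $\ln\frac2\delta$.

## 6 Other readings of the statements

### 6.1 Hinge loss on both sides

One may also read every error in [7] as a risk for the loss $L$, and take for granted that Lemma 1 holds for these risks. Our argument covers this version too.

In the proof of Lemma 2, let $W_t$ be the union of the cells containing a point with $yg\le t$. Then $\{yg\le t\}\subseteq W_t\subseteq\{yg\le t+\varepsilon\}$. Since $L=\int_0^1\mathbb 1[yg\le t]\,dt$, the analogue of (4) is

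$$L\le\int_0^1\mathbb 1_{W_t}\,dt\le L+\varepsilon.$$

Integrating (3) over $t$ proves Lemma 2 with $\mathbb E_QL(g,\cdot)$ in place of $\mathrm{err}_Q(h)$.

Suppose now that $|\mathbb E_TL(g,\cdot)-\mathbb E_SL(g,\cdot)|\le A$ on some fixed set of scores. Within that set, the proofs of Theorems 1 and 2 go through with every error measured by $L$. One takes $u=L(g^\circ,\cdot)$ in Theorem 2, and minimality gives $\hat L_\kappa(g)\le\hat L_\kappa(g^\circ)$ without any limit. Example (c) below shows that the supposition cannot be dropped.

### 6.2 Toy problems

**Setup** Let $n\ge8$, let each sample have $n$ points, and let all labels be $+1$. The finite space $X\subset\mathbb R$ consists of a set $B\subset[0,1]$ of $n^2$ points, the point $a=3$, and distinct points $r_U\in(3,4]$ indexed by the subsets $U\subseteq B$. Put $K(x,r_U)=\mathbb 1[x\in U]/n$ for $x\in B$, and $K=1$ on all other pairs. The domains below are supported on $B\cup\{a\}$, where $K\equiv1$, so $K$ is a good similarity.

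Take $\mathcal C_{ST}=\{(a,b)\}$, with $a$ in the source sample and $b\in B$ in the unlabeled target sample. Such a pair exists with probability tending to 1. For $\eta_S=\eta_T=1$, we have $M_S=M_T=2$, $N_S,N_T\le1/n$ and $B_R=1-1/n$.

In each example $A=0$ and $\lambda\ge1/8$. Hence every term on the right of (5) and (7), except the first, tends to 0 as $n\to\infty$. Let $V$ consist of $b$ and the labeled sample points lying in $B$, so that $|V|\le2n+1$.

**(a) The empirical error cannot be the 0–1 error.** Let $P_S=P_T$ put mass $1/2$ on $a$ and spread the rest uniformly over $B$. Take all the $r_U$ as landmarks, and $\lambda=\beta=1/8$. The score $K(\cdot,r_B)$ makes no mistake, so $A=0$.

Let $p$ be the $\kappa$-weighted frequency of $a$ in the labeled sample. With probability tending to 1, we have $1/n\le\Lambda_\kappa\le1/4\le p$. Writing $s=\|\boldsymbol\alpha\|_1$,

$$F_\kappa(\boldsymbol\alpha)\ge p[1-s]_++(1-p)[1-s/n]_++\Lambda_\kappa s,$$

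with equality for the score $sK(\cdot,r_V)$. The right side is smallest at $s=1$, so $g=K(\cdot,r_V)$ is a solution. Its empirical 0–1 error is zero, while its true error $\frac12(1-|V|/n^2)$ tends to $1/2$. Both (5) and (7) therefore fail when the 0–1 loss is used throughout.

The score $ng$ has the same true error and zero empirical hinge loss. Thus (5) also needs its restriction on the norm.

**(b) Theorem 2(ii) needs its minimization hypothesis.** Keep these domains and landmarks, and take $\lambda=2$. Then $F_\kappa(\boldsymbol\alpha)\ge1+\|\boldsymbol\alpha\|_1$, so the solution is $g=0$, whose error is 1.

The score $n\big(K(\cdot,r_{B\setminus V})-K(\cdot,r_\emptyset)\big)$ equals $\mathbb 1_{B\setminus V}$ on the support. It agrees with $g$ on the labeled sample, so it is feasible in (8). Its target error tends to $1/2$, for both the 0–1 and the hinge loss. Hence (7) fails for the classifier (8).

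**(c) The target error cannot in general be the hinge risk.** Let $P_S$ be concentrated on $a$ and $P_T$ be uniform on $B$. Take $R=\{r_B\}$, $\kappa=0$ and $\lambda=\beta=1/8$. All classifiers in $\mathcal H$ are constant, and $nK(\cdot,r_B)$ has zero loss on both domains, so $A=0$.

The objective $[1-\alpha]_++\Lambda_0|\alpha|$ is minimized at $\alpha=1$. This solution has zero empirical hinge loss and target hinge risk $1-1/n$. This contradicts the hinge versions of both (5) and (7).

## 7 Conclusion and perspectives

Both guarantees of [7] follow from the pointwise inequality (4) and a union bound over $4^M$ sets on each domain. The optimization problem enters only through the norm bound (2), so the proof applies unchanged to any other regularizer that controls $\|\boldsymbol\alpha\|_1$.

Theorem 2 uses a fixed similarity and fixed landmarks, because the reference classifier is chosen before sampling. A natural next step is to allow them to be learned from the labeled data, as Theorem 1 already does.
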